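# Growth Limits of Globally Robust Neural Observers for Uncertain Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the networks of a neural observer can grow while its error remains globally and uniformly ultimately bounded under a small persistent disturbance. The plant is an uncertain integrator chain of order $n$, for which the linear matrix inequality (LMI) of Chen et al. forces linear growth. For finite networks that also tolerate a small time-varying gain error, we prove that the least growth exponent is exactly $n/(n+1)$, the exponent of Levant's differentiator. This limits what piecewise sector constraints can certify globally. Without that tolerance, we construct shortcut-free networks of $n+1$ neurons with the smaller exponent $\max\{1/3,(n-1)/n\}$. For $n=1,2$, this exponent is optimal among all locally Lipschitz injections. Bounded networks fail at every order.

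## I. Introduction

Quadratic constraints have made it possible to certify feedback loops that contain neural networks (NNs) [3]. Chen, Cai, Chen, Xu and Chu [1] applied them to extended state observers (ESOs) whose correction terms are NNs, and later work has scaled up the training of such observers [2]. Their feasibility argument places poles through a linear shortcut connection. They also ask whether piecewise sectors, which record the saturation of an activation, can be used to admit more networks.

Both points concern the response of the network to a large output error. The LMI of [1] requires this response to grow linearly. Sublinear responses occur in ESOs built from the fal function [4], [5] and in homogeneous observers [6]–[8]. In a homogeneous design, channel $i$ has exponent $1-i\theta$. The last exponent must be nonnegative to withstand a persistent disturbance, so the first is at least $n/(n+1)$. Levant's differentiator [6] attains this value. To our knowledge, no smaller exponent has been obtained for global robustness, and no bound on the exponent is known for general injections.

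The closest negative results concern control. Saturated linear feedback cannot globally stabilize three or more integrators [9], [10], although nested saturations can [11]. These results do not cover an observer with a different nonlinearity in each channel. We therefore ask: *how slowly can the networks grow, and how much of that range can a sector argument certify?*

### A. Paper Contribution

**(1)** We prove that a finite network with a gain margin has growth exponent at least $n/(n+1)$, and that this value is attained (Theorem 1). No homogeneity, monotonicity or form of Lyapunov function is assumed.

**(2)** At every order, we construct a globally robust observer with a smaller exponent (Theorem 2). Its gain margin is necessarily zero.

**(3)** We give lower bounds for all robust locally Lipschitz injections (Theorem 3). They match the construction for $n=1,2$. A gap remains for $n\ge3$.

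Sections II and III state the model and the problems. Section IV collects the tools, Section V gives the results, and Section VI compares the exponents. The longer proofs are in the appendices.

### B. Mathematical Notation

We put $m=n+1$. The symbol $|\cdot|$ denotes the Euclidean norm or the volume of a set. Positive constants $c,C$ may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if both directions hold. Let $\langle s\rangle=\max\{1,|s|\}$ and
$$f_a(s)=s\langle s\rangle^{a-1},\qquad E_p(s)=s^2\langle s\rangle^{p-2}.$$
For $0\le a\le1$, $f_a$ is the activation $\operatorname{fal}(\cdot,a,1)$, and $f_0$ is the unit saturation. For $a\ge0$, $f_a$ is nondecreasing, and $f_a\circ f_{a'}=f_{aa'}$ when $a'>0$. Multiplying the argument of $f_a$ or $E_p$ by a fixed positive constant changes its value by a bounded factor.

## II. Neural Observer

Consider the plant
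$$\dot x_i=x_{i+1}\ (i<n),\qquad \dot x_n=\mathcal F+b_0u,$$
where $x_1$ is measured and $x_{n+1}=\mathcal F$ is the total uncertainty. The observer of [1] is
$$\dot{\hat x}_i=\hat x_{i+1}+\epsilon^{n-i}\pi_i\big(\epsilon^{-n}(x_1-\hat x_1)\big),\qquad 1\le i\le m,\tag{1}$$
with $\hat x_{m+1}=0$ and with $b_0u$ added in row $n$. Each $\pi_i$ is a feed-forward network without biases, plus an optional linear shortcut.

Put $e_i=\epsilon^{i-m}(x_i-\hat x_i)$ and $y=e_1$. In the time variable $t/\epsilon$, the error obeys
$$\dot e=Ae-g(t)\pi(y)+h(t)b.\tag{2}$$
Here $Ae=(e_2,\dots,e_m,0)^\top$, $b=(0,\dots,0,1)^\top$, and $h$ is $\epsilon$ times the derivative of $\mathcal F$ in the original time. The observer (1) has $g\equiv1$. Other values of the scalar $g$ model a gain error common to all channels. Throughout, $\pi:\mathbf R\to\mathbf R^m$ is locally Lipschitz.

## III. Problem Formulation

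**Definition 1.** The injection $\pi$ is *$(\delta,\mu)$-robust* if there is $B$ with the following property. For every $r$ there are $B_r,T_r$ such that all solutions of (2) with $|e(0)|\le r$ and measurable inputs $|h|\le\delta$, $|g-1|\le\mu$ satisfy
$$|e(t)|\le B_r\quad(t\ge0),\qquad |e(t)|\le B\quad(t\ge T_r).$$
It is *robust* if this holds with $\mu=0$ and some $\delta>0$. It *has a gain margin* if this holds with some $\delta,\mu>0$.

Replacing $\pi$ by $\lambda\pi(\cdot/\lambda)$ multiplies $\delta$ by $\lambda$. Thus the size of $\delta$ does not affect the attainable exponents.

**Definition 2.** The *growth exponent* of $\pi$ is the infimum of the $\gamma\ge0$ with $|\pi(y)|\lesssim\langle y\rangle^\gamma$. A *finite network* has finitely many neurons, with locally Lipschitz activations given on finitely many intervals by formulas in real constants, arithmetic operations, $\exp$ and $\log$.

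This includes ReLU, leaky ReLU, tanh and fal networks of any depth.

**Remark 1.** Definition 1 is global at fixed $\epsilon$. Like the proof of [1, Theorem 3], it uses only a bound on $h$. Our lower bounds do not exclude regional certificates, or designs in which $\epsilon$ depends on the initial error.

The LMI of [1, Theorem 3] supplies a matrix $P\succ0$ with
$$2e^\top P(Ae-\pi(e_1))\le-c|e|^2\quad\text{for all }e.\tag{3}$$

**Proposition 1.** If (3) holds, then $|\pi_m(y)|\ge c|y|$ for all $y$.

Robustness by itself imposes a much weaker condition on that channel.

**Proposition 2.** If $\pi$ is $(\delta,0)$-robust, then $\pi_m(y)\operatorname{sgn}y>\delta$ for $|y|>B$.

*Proof.* See Appendix I for both propositions.

**Problem 1.** Find the least growth exponent of a finite network with a gain margin.

**Problem 2.** Determine how much lower the exponent can be if only robustness is required.

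## IV. Invariant Sets and Lyapunov Functions

### A. Invariant Sets under a Gain Margin

The divergence of (2) is $-g\pi_1'(y)$, so only the first channel contracts volume. A set that is forward invariant for two different gains, and loses little volume, must be almost invariant under the free motion $\dot e=Ae$. The next lemma quantifies this. Its second estimate combines translations in the manner of Hörmander [12] with the averaging argument of Coulhon and Saloff-Coste [13].

**Lemma 1.** Let $\pi$ be $(\delta,\mu)$-robust, with $\delta>0$ and $0<\mu<1$. Let $\mathcal X$ be the set reachable from an open ball, and put
$$D=\int_{\mathcal X}\pi_1'(e_1)\,de,\qquad L=\delta/\mu,\qquad \Omega_T=\{e:|e_i|\le LT^{m+1-i}\text{ for all }i\}.$$
Choose $T$ with $|\Omega_T|=2|\mathcal X|$. Then, for every bounded $\psi\in C^1(\mathbf R^m)$,
$$\Big|\int_{\mathcal X}Ae\cdot\nabla\psi\Big|\le\frac D\mu\sup|\psi|,\qquad |\mathcal X|\le C\,\frac{TD}{\mu},\tag{4}$$
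where $C$ depends only on $n$.

**Lemma 2.** If $0<a<1/n$ and $q\ne0$ is a polynomial of degree at most $n$, then
$$\int_0^T|q|^{-a}\,dt\le C_{n,a}\,T\Big(\max_{[0,T]}|q|\Big)^{-a}.$$

### B. Lyapunov Functions for fal Networks

We use the recursive design of Andrieu, Praly and Astolfi [7], extended to Levant's exponents in [8]. We prove the version for fal activations that we need.

Let $k\ge1$, and take weights $r_i=r_0-i$ with $r_k\ge1$. For $\zeta\in\mathbf R^k$, $s\in\mathbf R$ and positive gains $\ell_i$, put
$$N=\max_i|f_{1/r_i}(\zeta_i)|,\qquad s_*=f_{1/r_1}(\zeta_1),\qquad G_i(\zeta,s)=\zeta_{i+1}-\ell_if_{r_{i+1}}(s),$$
where $\zeta_{k+1}=0$. Call $W\in C^1(\mathbf R^k)$ *admissible of degree $p>0$* if, for some $\eta>0$,
$$\begin{gathered}W\asymp E_p(N),\qquad |\partial_iW|\lesssim N\langle N\rangle^{p-1-r_i},\\ \nabla W\cdot G(\zeta,s)\le-cE_{p-1}(N)\quad\text{whenever }|s-s_*|\le\eta N.\end{gathered}\tag{5}$$
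Since $1+W\asymp\langle N\rangle^p$, the function $(1+W)^{p'/p}-1$ is then admissible of degree $p'$, for any $p'>0$.

For an additional coordinate $\xi$, put
$$\varphi=f_{r_1/r_0},\qquad z=\varphi(\xi)-\zeta_1,\qquad s_0=f_{1/r_0}(\xi),\qquad M=\max\{N,|s_0|\}.$$

**Lemma 3.** Suppose that an admissible function exists, and let $p=2r_0-1$. There are a $C^1$ function $U(\xi,\zeta)$ and constants $K,\eta_0>0$ such that
$$U\asymp E_p(M),\qquad \partial_\xi U=z,\qquad |\partial_{\zeta_i}U|\lesssim M\langle M\rangle^{p-1-r_i},\tag{6}$$
$$\nabla_\zeta U\cdot G(\zeta,s)-Kz^2\le-cE_{p-1}(M)\quad\text{whenever }|s-s_0|\le\eta_0M.\tag{7}$$

**Lemma 4.** For every $k\ge1$ and $r_k\ge1$, there are gains $\ell_i>0$ for which an admissible function exists.

*Proof.* See Appendix II for Lemmas 1–4.

## V. Main Result

### A. Neural Observers with a Gain Margin

The first theorem solves Problem 1.

**Theorem 1.** For every $n\ge1$ there is $c_n>0$ such that the following hold.

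**(I)** If $\pi$ is $(\delta,\mu)$-robust, with $\delta>0$ and $0<\mu<1$, then
$$\operatorname*{ess\,lim\,sup}_{|y|\to\infty}\ |y|^{1/(n+1)}\pi_1'(y)\ \ge\ c_n(\delta\mu^n)^{1/(n+1)}.\tag{8}$$
If, in addition, $\pi_1$ is a finite network, then
$$\limsup_{|y|\to\infty}\frac{|\pi_1(y)|}{|y|^{n/(n+1)}}\ \ge\ c_n(\delta\mu^n)^{1/(n+1)}.\tag{9}$$

**(II)** For suitable $\ell_i>0$, the network $\pi_i=\ell_if_{1-i/(n+1)}$ has a gain margin. Its growth exponent is $n/(n+1)$.

*Proof.* See Appendix III.

Part (II) is a Lipschitz version of the known designs [6], [8]. Part (I) is the new statement. It places no growth restriction on $\pi_2,\dots,\pi_m$, so stronger corrections in those channels cannot compensate for a weak first channel.

The piecewise sector proposed in [1] lies between two multiples of a saturation function. A certificate that uses only membership in a sector covers every time-varying choice of neuron outputs inside it. This leads to the following restriction.

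**Corollary 1.** Let $\sigma_0$ be an activation as in Definition 2, and let $0<\beta_1<\beta_2$. Fix finitely many weights and use no shortcuts. Suppose that the bounds of Definition 1 hold for $g\equiv1$ and some $\delta>0$, uniformly over all time-varying activations between $\beta_1\sigma_0$ and $\beta_2\sigma_0$. Then the network with activation $(\beta_1+\beta_2)\sigma_0/2$ has growth exponent at least $n/(n+1)$. In particular, $\sigma_0$ cannot be bounded.

*Proof.* Use this middle activation everywhere, and multiply the last hidden layers by $g(t)$, where $|g-1|\le(\beta_2-\beta_1)/(\beta_2+\beta_1)$. Every neuron stays in its sector, and the output is $g\pi$. Apply (9). ∎

### B. Slower Growth without a Gain Margin

Levant's exponent is not the limit for robustness alone. We let the first two error coordinates form a fast, weakly damped oscillator. This pair plays the role of a single stage of the recursive design, which saves one order in the exponent.

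**Theorem 2.** Let $n\ge1$ and $\max\{1/3,(n-1)/n\}\le\gamma<1$. Put
$$a_1=\gamma,\qquad a_i=1-(i-1)(1-\gamma)\quad(2\le i\le m).$$
There are $k_i,\omega>0$ such that the shortcut-free network
$$\pi_i(y)=k_if_{a_i}(\omega^2y),\qquad 1\le i\le m,\tag{10}$$
which has growth exponent $\gamma$, has the following properties.

**(I)** It is robust. More precisely, there is a continuous, positive definite, proper function $\varrho$, comparable to $|e|$ near zero, such that
$$\dot\varrho\le-c\min\{\varrho,1\}+C|h|\tag{11}$$
almost everywhere along (2) with $g\equiv1$, while $e\ne0$.

**(II)** Suppose also that $\gamma>(n-1)/n$ and that $d\mathcal F/dt$ is bounded along the plant trajectory. For every initial state and every $T>0$, the observer (1) satisfies, for all sufficiently small $\epsilon$,
$$|x_i(t)-\hat x_i(t)|\le C\epsilon^{n+2-i},\qquad t\ge T,\quad 1\le i\le m.$$

*Proof.* See Appendix III.

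**Remark 2.** Part (II) gives both conclusions of [1, Theorem 3]. If $\gamma<n/(n+1)$, Theorem 1 shows that (10) has no gain margin. Its stability proof uses the integral of the exact activation, which a sector does not determine.

### C. Limits for Arbitrary Injections

**Theorem 3.** Put $\alpha_1=1/3$, $\alpha_2=\alpha_3=1/2$, and $\alpha_n=1/(2n+3)$ for $n\ge4$. Every robust locally Lipschitz injection satisfies
$$\limsup_{|y|\to\infty}|\pi(y)|/|y|^{\alpha_n}>0.$$

*Proof.* See Appendix III.

Theorems 2 and 3 solve Problem 2 for the first two orders.

**Corollary 2.** The least growth exponent of a robust injection is $1/3$ for $n=1$ and $1/2$ for $n=2$. No bounded injection is robust, for any $n\ge1$.

## VI. Examples

The table lists the exponents established above.

| Order $n$ | LMI of [1] | Finite networks with a gain margin (exact) | Robust: lower bound | Robust: attained |
|---|---|---|---|---|
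| $1$ | $1$ | $1/2$ | $1/3$ | $1/3$ |
| $2$ | $1$ | $2/3$ | $1/2$ | $1/2$ |
| $3$ | $1$ | $3/4$ | $1/2$ | $2/3$ |
| $\ge4$ | $1$ | $n/(n+1)$ | $1/(2n+3)$ | $(n-1)/n$ |

For a second-order plant, such as the pendulum in [1], Levant's three channels have exponents $(2/3,1/3,0)$. The optimal network (10) has exponents $(1/2,1/2,0)$, that is, two square-root neurons and one saturating neuron. A tanh network without a shortcut is bounded, so no choice of depth, width or weights makes it robust.

## VII. Conclusion and Future Work

The linear growth required in [1] can be lowered to exponent $n/(n+1)$ while keeping a gain margin, and no finite network does better. Giving up the margin permits a strictly smaller exponent at every order. The least exponent without a margin remains undetermined for $n\ge3$. A natural next step is to decide whether several weakly damped oscillators can be combined in one observer.

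## Appendix I. Proofs of Propositions

### A. Proposition 1

At $e=(y,\pi_1(y),\dots,\pi_n(y))$ we have $Ae-\pi(y)=-\pi_m(y)b$. Hence (3) gives $2\|P\||\pi_m(y)|\ge c|e|\ge c|y|$. ∎

### B. Proposition 2

If $|\pi_m(y)|\le\delta$, the same point is an equilibrium for the constant input $h=\pi_m(y)$. Therefore $|y|\le B$. It remains to find the sign of $\pi_m$ on the two outer half-lines.

We use a standard degree argument [14]. Let $\Phi_t$ be the flow of $F(e)=Ae-\pi(e_1)$. A sphere of radius $r>B$ contains no equilibrium or periodic point. On it, $(\Phi_t(e)-e)/t$, for $0<t\le T_r$, extends to a nonvanishing homotopy starting at $F$. Its endpoint is homotopic to $-e$, because $|\Phi_{T_r}(e)|<r$. Thus $F$ has degree $(-1)^m$.

Now shrink $\pi_1,\dots,\pi_n$ linearly to zero. The zeros of the field remain in a bounded set. The resulting field $(e_2,\dots,e_m,-\pi_m(e_1))$ has degree
$$(-1)^m\big(\operatorname{sgn}\pi_m(r)-\operatorname{sgn}\pi_m(-r)\big)/2$$
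for large $r$. The two signs must therefore be $+1$ and $-1$. ∎

## Appendix II. Proofs of Lemmas

### A. Lemma 1

**Step 1: Flux bounds.** The set $\mathcal X$ is bounded by robustness. It is open because solution maps are open. For constant admissible $g,h$, it is forward invariant under the flow $\Phi_t$ of $F_{g,h}=Ae-g\pi+hb$.

For $0\le\psi\in C^1$, Liouville's transport formula, which holds for locally Lipschitz fields, gives
$$0\ge\int_{\Phi_t\mathcal X}\psi-\int_{\mathcal X}\psi=\int_0^t\int_{\Phi_s\mathcal X}\operatorname{div}(\psi F_{g,h})\,de\,ds.$$
Since $\mathcal X$ is open and forward invariant, the indicator of $\Phi_s\mathcal X$ tends pointwise to that of $\mathcal X$ as $s\downarrow0$. Divide by $t$ and use dominated convergence. This shows that
$$\Lambda_{g,h}(\psi)=-\int_{\mathcal X}\operatorname{div}(\psi F_{g,h})$$
is a positive linear functional. As $\Lambda_{g,h}(1)=gD$, we obtain $|\Lambda_{g,h}(\psi)|\le gD\sup|\psi|$ for every bounded $\psi\in C^1$.

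The divergence-free fields $Ae$ and $b$ satisfy
$$Ae=\frac{(1+\mu)F_{1-\mu,0}-(1-\mu)F_{1+\mu,0}}{2\mu},\qquad b=\frac{F_{1,\delta}-F_{1,-\delta}}{2\delta}.$$
This proves the first estimate in (4). It also gives $|\int_{\mathcal X}\partial_m\psi|\le(D/\delta)\sup|\psi|$.

**Step 2: Translations.** For a volume-preserving affine map $S$, put $d(S)=|\mathcal X\triangle S\mathcal X|$. Then $d(SS')\le d(S)+d(S')$. Let $\tau_v$ denote translation by $v$.

Apply the two bounds of Step 1 to $\psi$ composed with the corresponding flow. Integrate in time and take the supremum over $|\psi|\le1$. This gives
$$d(\exp(tA))\le|t|D/\mu,\qquad d(\tau_{sb})\le|s|D/\delta.$$
By conjugation,
$$d(\tau_{s\exp(tA)b})\le2|t|D/\mu+|s|D/\delta.$$

For $j=0,\dots,n$, the vector $LT\exp(jTA)b$ has $i$th coordinate $LT^{m+1-i}j^{m-i}/(m-i)!$. By invertibility of the Vandermonde matrix, every $v\in\Omega_T$ is a combination of these vectors with coefficients bounded in terms of $n$. Consequently $d(\tau_v)\le CTD/\mu$ on $\Omega_T$.

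**Step 3: Averaging.** By Fubini's theorem,
$$\int_{\Omega_T}|\mathcal X\cap(\mathcal X+v)|\,dv\le|\mathcal X|^2.$$
Some $v\in\Omega_T$ therefore has $|\mathcal X\cap(\mathcal X+v)|\le|\mathcal X|/2$. For this $v$, $d(\tau_v)\ge|\mathcal X|$, which proves the second estimate. ∎

### B. Lemma 2

Rescale to $T=1$. The constant case is clear, so write $q=q_0\prod_{j=1}^d(t-z_j)$ with $1\le d\le n$. Since $ad<1$, we have
$$\int_0^1|t-z|^{-ad}dt\le C(1+|z|)^{-ad}\quad\text{for all }z\in\mathbf C.$$
Apply Hölder's inequality, and use $\max_{[0,1]}|q|\le|q_0|\prod_j(1+|z_j|)$. ∎

### C. Lemma 3

For $a\ge1$, integration of $f_a'\asymp\langle\cdot\rangle^{a-1}$ gives
$$|f_a(s)-f_a(s')|\asymp|s-s'|\,\big\langle\max\{|s|,|s'|\}\big\rangle^{a-1}.\tag{12}$$
Take $W$ admissible of degree $p=r_0+r_1$. Put $\xi_*=\varphi^{-1}(\zeta_1)=f_{r_0}(s_*)$ and
$$U=W+J,\qquad J=\int_{\xi_*}^{\xi}(\varphi(t)-\zeta_1)\,dt.$$
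Then $J$ is $C^1$, with $\partial_\xi J=z$ and $\partial_{\zeta_1}J=\xi_*-\xi$. Also $0\le J\le|\xi-\xi_*||z|\lesssim E_p(M)$. These facts give the upper bounds in (6).

If $N\ge M/4$, the lower bound on $U$ follows from that on $W$. Otherwise $|s_0|=M$ and $|s_*|<M/4$. The part of the integral between $f_{r_0}(s_0/2)$ and $\xi$ is then at least $cf_{r_0}(M)f_{r_1}(M)=cE_p(M)$.

For $|s|\le2M$ we have $|G_i|\lesssim M\langle M\rangle^{r_i-2}$, and hence
$$|\nabla_\zeta U\cdot G|\lesssim E_{p-1}(M).\tag{13}$$
Take $\eta_0\le\min\{1/2,\eta/4\}$ and let $|s-s_0|\le\eta_0M$.

First suppose that $|s_0-s_*|\le\eta_0M$. Then $N\ge M/2$ and $|s-s_*|\le\eta N$. By (5) and (12),
$$\nabla_\zeta U\cdot G=\nabla W\cdot G+(\xi_*-\xi)G_1\le(-c+C\eta_0)E_{p-1}(M).$$
Fix $\eta_0$ so small that this coefficient is negative.

In the remaining case, $|s_0-s_*|>\eta_0M$. Since $z=f_{r_1}(s_0)-f_{r_1}(s_*)$, (12) gives $z^2\ge cf_{r_1}(M)^2=cE_{p-1}(M)$. By (13), a sufficiently large $K$ gives (7). ∎

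### D. Lemma 4

For $k=1$, take $\ell_1=1$, $W=\zeta_1^2$, $p=2r_1$ and $\eta=1/2$. If $|s-s_*|\le N/2$, then $s$ has the sign of $\zeta_1$ and $|s|\ge N/2$. This gives (5).

For the induction step, keep the last weight fixed and apply Lemma 3. Along the system
$$\dot\xi=K(\zeta_1-f_{r_1}(s)),\qquad \dot\zeta=G(\zeta,s),$$
we have
$$\dot U=\nabla_\zeta U\cdot G-Kz^2+Kz\big(f_{r_1}(s_0)-f_{r_1}(s)\big).$$
If $|s-s_0|\le\eta'M$, the last term is at most $C\eta'E_{p-1}(M)$ by (12). For small $\eta'$, (7) gives $\dot U\le-cE_{p-1}(M)$.

In the coordinates $(\xi,K\zeta)$, this is a chain of length $k+1$ with weights $r_0,\dots,r_k$ and gains $K,K\ell_1,\dots,K\ell_k$. Its size function is comparable to $M$. By (6) and $|z|\lesssim M\langle M\rangle^{p-1-r_0}$, the function $U$ is admissible for it. ∎

## Appendix III. Proofs of Theorems

### A. Theorem 1

**Part (I).** We may assume that the left side of (8) is less than $+\infty$. Take any positive $\kappa$ larger than it, and fix $a=(1/m+1/n)/2$. For sufficiently large $\Gamma$,
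$$\pi_1'(y)\le w(y):=\kappa(1+y^2)^{-1/(2m)}+\Gamma(1+y^2)^{-a/2}\quad\text{a.e.}$$
Take $\mathcal X,D,L,T$ from Lemma 1, and put
$$\vartheta_T=\kappa L^{-1/m}+\Gamma L^{-a}T^{1-ma}.$$
In this part, $c$ and $C$ depend only on $n$.

Choose a smooth $\chi:\mathbf R^m\to[0,1]$ that is zero on $\Omega_T$ and one outside $\Omega_{2T}$. Direct integration gives
$$\int(1-\chi)w(e_1)\,de\le C\vartheta_T|\mathcal X|/T.\tag{14}$$

Let $H(e)=\chi(e)w(e_1)$. We claim that, for every $e$,
$$\int_0^TH(\exp(tA)e)\,dt\le C\vartheta_T.\tag{15}$$
The coordinates of $\exp(tA)e$ are $q,q',\dots,q^{(n)}$ for a polynomial $q$ of degree at most $n$. If the integrand is nonzero somewhere, then $|q^{(i-1)}|>LT^{m+1-i}$ there for some $i$. Equivalence of norms on polynomials gives $\max_{[0,T]}|q|\ge cLT^m$. Lemma 2, with exponents $1/m$ and $a$, now proves (15).

Define
$$\psi(e)=\int_0^T(1-t/T)H(\exp(tA)e)\,dt.$$
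Then $0\le\psi\le C\vartheta_T$, and integration by parts gives
$$Ae\cdot\nabla\psi=-H(e)+\frac1T\int_0^TH(\exp(tA)e)\,dt.$$
Integrate this identity over $\mathcal X$. Using (4), (14) and (15), we obtain
$$D\le\int_{\mathcal X}w(e_1)\,de\le C\vartheta_T\Big(\frac D\mu+\frac{|\mathcal X|}T\Big)\le C\vartheta_T\frac D\mu.$$
By (4), $D>0$, so $\mu\le C\vartheta_T$.

Let the radius of the initial ball tend to infinity. Then $T\to\infty$, and $ma>1$ gives $\mu\le C\kappa(\mu/\delta)^{1/m}$. This proves (8).

For (9), we use two facts. The real exponential field is o-minimal [15]. A function of one variable definable in it is $C^1$ and monotone near each of $\pm\infty$ [16]. A finite network $\pi_1$ is definable, and so is $|y|^{1/m}\pi_1'(y)$. The latter therefore has an extended real limit at each end. One of these limits satisfies (8), and integration on that half-line gives (9).

**Part (II).** Apply Lemma 4 with $k=m$, $r_i=m+1-i$ and $\zeta=e$. The field $G(e,s_*)$ is the nominal field of the stated network. On $N\ge1$, (5) gives
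$$\dot W\le(-c+C\mu+C\delta)N^{p-1}$$
along (2). For small $\mu,\delta>0$, this yields both bounds in Definition 1. ∎

### B. Theorem 2

**Step 1: The network.** Put $r_0=1/(1-\gamma)$ and $p=2r_0-1$. Then $\varphi=f_\gamma$, $r_0\ge n$ and $p\ge2$.

For $n\ge2$, apply Lemmas 4 and 3 with $k=n-1$ and $\zeta=(e_3,\dots,e_m)$. This is allowed because $r_k=r_0-n+1\ge1$.

For $n=1$ there is no $\zeta$. Put $\zeta_1=G_1=0$, $M=|s_0|$, $K=1$ and $U=\int_0^\xi\varphi$. Then (6) and (7) hold directly.

For $\omega\ge1$, use (10) with $k_1=K/\omega^2$, $k_2=1$ and $k_{i+2}=\ell_i$. Introduce the coordinates
$$\xi=\omega^2e_1,\qquad v=\omega e_2-(K/\omega)\zeta_1.$$
For $h=0$, the error system becomes
$$\dot\xi=\omega v-Kz,\qquad \dot v=-\omega z-(K/\omega)G_1,\qquad \dot\zeta=G(\zeta,s_0).\tag{16}$$

**Step 2: The energy.** Constants in Steps 2 and 3 do not depend on $\omega$. Put $V=U+v^2/2$, and define $R\ge0$ by
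$$V=E_p(R)=R^2\langle R\rangle^{2r_0-3}.$$
Then $M\lesssim R$, $(1+V)^{1/p}\asymp\langle R\rangle$, and
$$|\xi|\lesssim R\langle R\rangle^{r_0-1},\quad |v|\lesssim R\langle R\rangle^{r_0-3/2},\quad |z|\lesssim R\langle R\rangle^{r_0-2},\quad |G_1|\lesssim R\langle R\rangle^{r_0-3}.\tag{17}$$
The terms $\pm\omega vz$ cancel in $\dot V$. Hence (7) gives
$$\dot V\le-cE_{p-1}(M)+(K/\omega)|vG_1|.$$
By (6) and (17),
$$(1+V)^{1/p}\dot V\le-cU+CV/\omega.\tag{18}$$

**Step 3: A strict Lyapunov function.** Since $|\xi z|\lesssim E_p(M)\lesssim U$, (16) and (17) give
$$\frac1\omega\frac d{dt}(\xi v)=v^2-\xi z-\frac K\omega vz-\frac K{\omega^2}\xi G_1\ge v^2-CU-CV/\omega.\tag{19}$$
Set
$$S=\int_0^V(1+t)^{1/p}dt-\frac\nu\omega\,\xi v.$$
Choose $\nu>0$ small and then $\omega$ large. By (18) and (19), $\dot S\le-cV$. The integral in $S$ is comparable to $E_{p+1}(R)$, and $|\xi v|\lesssim E_{p+1}(R)$. Enlarging $\omega$ if necessary, we also have $S\asymp E_{p+1}(R)$. Fix this $\omega$.

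**Step 4: The disturbance.** The input $h$ enters only the equations of $\zeta_k$, when $n\ge2$, and of $v$, when $n\le2$. Its coefficients are constant. Moreover,
$$|\partial_vS|\lesssim R\langle R\rangle^{p/2},\qquad |\partial_{\zeta_k}S|\lesssim R\langle R\rangle^{p-r_k}.$$
Both are at most $CR\langle R\rangle^{p-1}$, because $p\ge2$ and $r_k\ge1$. Thus
$$\dot S\le R\langle R\rangle^{p-1}\big(-c\min\{R,1\}+C|h|\big).$$
Define $\varrho$ by $E_{p+1}(\varrho)=S$. Then $\varrho\asymp R$ and $E_{p+1}'(\varrho)\asymp\varrho\langle\varrho\rangle^{p-1}$, which gives (11).

If $|h|\le\delta$ with $\delta$ small, (11) gives $\varrho(t)\le\max\{1,\varrho(0)\}$. The set $\{\varrho\le1\}$ is reached at a time $t_1\le C\varrho(0)$ and is not left. Afterwards,
$$|e(t)|\le C\exp(-c(t-t_1))+C\delta.\tag{20}$$
This proves (I).

**Step 5: Small $\epsilon$.** Put $\Theta=\epsilon^{-n/r_0}$. For fixed initial states of the plant and the observer, $r_0\ge n$ gives
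$$|e_i(0)|\lesssim\epsilon^{-(m-i)}\le\Theta^{r_0+1-i}.$$
Therefore $M(0)\lesssim\Theta$, $v(0)^2\lesssim\Theta^p$ and $\varrho(0)\lesssim\Theta$.

In the original time, the entry time is at most $C\epsilon^{1-n(1-\gamma)}$, which tends to zero. Since $|h|\le C\epsilon$, (20) gives $|e|\le C\epsilon$ at all original times $t\ge T$, once $\epsilon$ is small. Undoing the scaling proves (II). ∎

### C. Theorem 3

Suppose that $\pi$ is $(\delta,0)$-robust and that $\pi(y)=o(|y|^{\alpha_n})$. Put $\Pi_i(y)=\int_0^y\pi_i$. By Proposition 2,
$$y\pi_m(y)=|y\pi_m(y)|\ge\delta|y|\qquad(|y|>B).\tag{21}$$

For $n\le3$ we use Chetaev's method. We find a function $Z$, unbounded above, that increases outside a compact set under an admissible feedback $h$. Start where $Z$ exceeds its maximum over that set and over $\{|e|\le B\}$. The solution then never enters this ball, contradicting robustness.

**Case $n=1$.** Take $h=(\delta/2)f_0(e_2)$ and $\nu=\delta/6$. By (21), we can choose $C_0$ with $\Pi_2+C_0\ge1$. Put
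$$V=e_2^2/2+\Pi_2(y)+C_0,\qquad Z=\tfrac23V^{3/2}-\nu ye_2.$$
Then
$$\dot Z=\sqrt V(he_2-\pi_1\pi_2)-\nu e_2^2+\nu\pi_1e_2+\nu y(\pi_2-h).$$
We have
$$\sqrt V\,he_2\ge2\nu(e_2^2-1),\qquad y(\pi_2-h)\ge\tfrac12|y\pi_2|-C,\qquad \sqrt V\le|e_2|+C\langle y\rangle^{2/3}.$$
Young's inequality gives
$$\dot Z\ge\tfrac\nu2\big(e_2^2+|y\pi_2|\big)-C\big(1+\pi_1^2+\pi_1^2\pi_2^2+\langle y\rangle^{2/3}|\pi_1\pi_2|\big).$$
The last bracket is $o(|y\pi_2|)$ as $|y|\to\infty$. Hence $\dot Z\to\infty$ as $|e|\to\infty$. Also, $Z$ is unbounded above on $y=0$.

**Cases $n=2,3$.** Take $h=0$. For $n=2$, put $Z_0=e_2^2/2+e_2e_3-ye_3+\Pi_2+\Pi_3$. Then
$$\dot Z_0=e_3^2+y\pi_3+(\pi_1-\pi_2)e_3-\pi_1(\pi_2+\pi_3).$$
For $n=3$, put $Z_0=e_2e_3+e_3e_4-ye_4+\Pi_3$. Then
$$\dot Z_0=e_3^2+e_4^2+y\pi_4-(\pi_2+\pi_4)e_3+(\pi_1-\pi_3)e_4-\pi_1\pi_3.$$

In both cases, let $Z=Z_0+\arctan(y)\tanh(e_2)$, which is unbounded above. The derivative of the added term is at least
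$$\frac{|e_2|}{1+y^2}-1-|\pi_1|-2|\pi_2|-2|e_3|.$$
Since $|\pi|^2=o(|y|)$, (21) and Young's inequality give
$$\dot Z\ge\frac12\sum_{i\ge3}e_i^2+\frac\delta2|y|+\frac{|e_2|}{1+y^2}-C.$$
The right side tends to infinity with $|e|$.

**Case $n\ge4$.** Here we show that $Z$ increases over successive time windows. Put
$$\rho(e)=\max_i|e_i|^{1/(m+3/2-i)},$$
and consider a window $[0,T]$ with $T=\rho(e(0))$ large. Let $q(t)$ be the first coordinate of $\exp(tA)e(0)$. Equivalence of norms gives
$$\max_{[0,T]}|q|\asymp T^{m+1/2},\qquad \int_0^T|q|\asymp T^{m+3/2}.$$

Let $P$ be $1+\delta$ plus the supremum of $|\pi(y)|$ over $|y|\le2\max_{[0,T]}|q|$. Since $\alpha_n=1/(2m+1)$, we have $P=o(T^{1/2})$, uniformly in the initial state. While $y$ stays in this range, variation of constants gives
$$|e_i-q^{(i-1)}|\le CPT^{m+1-i}.\tag{22}$$
For $i=1$, this prevents $y$ from leaving the range. Thus (22) holds on the whole window, and $\int_0^T|y|\ge cT^{m+3/2}$.

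*Odd $m$.* Take $h=0$ and
$$Z=\frac12\sum_{i=1}^m(-1)^ie_ie_{m+1-i}.$$
The terms coming from $Ae$ cancel in pairs, so $\dot Z\ge y\pi_m-CP\sum_{i\ge2}|e_i|$. By (21) and (22), the increase of $Z$ over the window is at least
$$cT^{m+3/2}-CPT^{m+1/2}>0.$$

*Even $m$.* Take $h=(\delta/2)f_0(e_2)$ and
$$Z=\Pi_m(y)+\frac12\sum_{i=2}^m(-1)^ie_ie_{m+2-i}.$$
The same cancellation gives
$$\dot Z\ge\frac\delta2|e_2|-CP^2-CP\sum_{i\ge3}|e_i|.\tag{23}$$

We claim that $I=\int_0^T|e_2|\ge cT^m$. If $|y|\le B$ somewhere in the window, this follows from $\dot y=e_2-\pi_1$ and $\max|y|\ge cT^{m+1/2}$. Otherwise, $\pi_m-h$ has constant sign and modulus at least $\delta/2$. Test the distributional identity
$$e_2^{(m-1)}=h-\sum_{i=2}^m(\pi_i\circ y)^{(m-i)}$$
against $\chi(t/T)$, where $\chi\ge0$ is a fixed nonzero smooth function supported in $(0,1)$. This gives $cT\le CT^{1-m}I+CP$, and the claim follows.

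By (22) and the claim, $\int_0^T|q'|\le CPI$. Equivalence of polynomial norms and (22) then give $\int_0^T|e_i|\le CPI/T$ for $i\ge3$. By (23), the increase of $Z$ is at least
$$\frac\delta2I-CP^2T-CP^2I/T.$$
This is positive for large $T$, since $P^2=o(T)$.

For either parity, $Z$ is unbounded above, and it increases over every window that starts with $\rho\ge T_0$, for some $T_0>0$. Start where $Z$ exceeds its maximum over $\{\rho\le T_0\}\cup\{|e|\le B\}$, and concatenate windows. Every endpoint lies outside this set, and every window has length at least $T_0$. The solution is therefore outside $\{|e|\le B\}$ at arbitrarily late times, a contradiction. ∎
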